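# Sharp Sampling Thresholds for Causal Inference with Discretely Observed Functional Covariates and Analytic Nuisance Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A functional confounder is usually recorded at finitely many points and with error. This article determines how many measurements per curve, $m$, are needed to estimate the average treatment effect from $n$ units as efficiently as if the curves were seen in full. We assume unconfoundedness and overlap given the latent curve, which has an arbitrary distribution on a Hölder ball of known order $H$. The propensity score and outcome regressions are unknown analytic functionals on $L^2$. With independent uniform measurement times and Gaussian errors, an estimator that is efficient uniformly over this model exists if and only if $H>1/4$ and $m/n^{1/(8H)}\to\infty$. No schedule that is independent of the data and across units does better. On an equispaced common grid with error-free measurements, the corresponding condition is $H>1/4$ and $m/n^{1/(4H)}\to\infty$. No condition on small ball probabilities is used.

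**KEYWORDS:** Causal inference; Functional data; Measurement error; Phase transition; Semiparametric efficiency

## 1. Introduction

Treatment decisions often depend on a whole trajectory, such as a history of prices, earnings, or blood pressure. Kurisu, Otsu, and Xu (2025) showed that a kernel-based inverse probability weighting estimator can adjust for such a covariate nonparametrically and attain the efficiency bound of Hahn (1998) for the average treatment effect (ATE). Their theory has two restrictions. Small ball probabilities must be polynomial in the radius, which makes the covariate finite-dimensional in the chosen semi-norm. Their main theorems also take every curve as fully observed.

This article removes both restrictions for analytic nuisance functionals, and finds the exact amount of sampling that efficiency requires. Suppose that the curves lie in a Hölder ball of order $H$, and that each is measured $m$ times with Gaussian error at independent uniform times. We prove that the full-data efficiency bound is attainable, uniformly over the model, if and only if

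$$H>1/4\qquad\text{and}\qquad m/n^{1/(8H)}\to\infty .$$

No logarithmic factor separates the two directions. Necessity extends to every deterministic schedule, and to every schedule randomized independently across units. A fixed grid shared by all units needs the square of this number of points, even without measurement error. Our model is not nested with that of Kurisu, Otsu, and Xu (2025), since we ask more of the nuisance functions and less of the covariate distribution and the data.

Several literatures are related. With fully observed infinite-dimensional curves, Hölder continuous regression functionals can be learned only at logarithmic rates (Meister 2016). Jirak et al. (2025) obtained polynomial pointwise rates for infinitely smooth functionals when principal components decay exponentially. For Euclidean covariates, Robins et al. (2009) and Liu et al. (2017) identified the smoothness needed for $\sqrt n$-estimation of the ATE. Sampling thresholds are known for the mean curve (Cai and Yuan 2011) and for functional linear regression (Zhou, Yao, and Zhang 2023; Yan and Yao 2026). Feng (2020) and Deaner, Hsiang, and Zeleneev (2026) gave sufficient conditions for causal inference when latent factors have many noisy measurements. Their measurement equations are more general than ours. To our knowledge, no earlier work gives a necessary and sufficient sampling condition for nonparametric adjustment for a latent curve.

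We borrow several devices. Local Taylor expansion in dyadic blocks is due to Li and Zhang (2026), building on Cohen and DeVore (2016). Repeated measurements were used in polynomial regression by Hausman et al. (1991). We also use averaged stochastic approximation (Dieuleveut and Bach 2016), direct estimation of the inverse propensity score (Chernozhukov, Newey, and Singh 2022), and separate folds for the two nuisances (Newey and Robins 2018). The main lower bound uses information percolation (Abbe and Boix-Adserà 2020; Polyanskiy and Wu 2020). The new steps in the upper bound are a weighting of the Taylor features under which nonlinearity costs no extra measurements, and an analysis that needs only the Frobenius norm of the feature noise covariance to vanish.

Section 2 explains the thresholds informally. Section 3 describes the model and the estimator, and Section 4 states the results. All proofs are in the Appendix.

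## 2. Discretely Observed Curves and Residual Confounding

When treatment responds to a curve, conditioning on a few readings of it leaves some confounding. The following heuristic indicates how much.

A Hölder curve can oscillate at frequency $N$ with amplitude $N^{-H}$. If that oscillation shifts both treatment and outcome, ignoring it creates a bias of order $N^{-2H}$. All frequencies up to about $N=n^{1/(4H)}$ therefore matter. On a common grid with fewer than $N$ points, such an oscillation can vanish at every point.

With unit-specific times, each of the first $N$ basis coefficients has an unbiased estimate with variance of order $1/m$. Recovering these coefficients requires the trace of the error covariance, $N/m$, to be small. The confounding bias is bilinear, however, and can be estimated from independent copies of the coefficients. As for quadratic functionals (Bickel and Ritov 1988), the relevant quantity is then the Frobenius norm, $\sqrt N/m$. This suggests $m\gg n^{1/(8H)}$.

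For Lipschitz curves the threshold is $n^{1/8}$, against $n^{1/4}$ on a grid. Smoothing each noisy curve to the accuracy $n^{-1/4}$ customary in semiparametric theory would take $n^{3/4}$ measurements.

## 3. Setup and Estimator

Let $\|\cdot\|$ be the norm of $L^2[0,1]$, $|\cdot|$ the Euclidean norm, and $\|\cdot\|_F$ the Frobenius norm. Fix $H,L>0$, $R\ge1$, and $c_0\in(0,1/4]$.

Let $\mathcal X$ be the set of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil H\rceil-1$ are bounded by $L$, the last being Hölder continuous with exponent $H-\lceil H\rceil+1$ and constant $L$. Let $\mathcal A(R)$ be the set of real functions that are infinitely Fréchet differentiable on an $L^2$-neighborhood of $\mathcal X$ and satisfy

$$\sup_{x\in\mathcal X}|f^{(k)}(x)[h_1,\dots,h_k]|\le R^{k+1}k!\,\|h_1\|\cdots\|h_k\|,\qquad k\ge0.\tag{3.1}$$

Unit $i$ has a curve $X_i$, a binary treatment $D_i$, and an outcome $Y_i=Y_i(D_i)$. Write $p_d(x)=\mathbb P(D=d\mid X=x)$ and $\mu_d(x)=\mathbb E[Y(d)\mid X=x]$. The target is $\theta=\mathbb E[Y(1)-Y(0)]$.

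**Assumption 1.** The units are iid, $X\in\mathcal X$, and $D$ is independent of $(Y(0),Y(1))$ given $X$. For $d=0,1$, we have $p_d,\mu_d\in\mathcal A(R)$, $p_d\ge c_0$ on $\mathcal X$, $\mathbb E[Y(d)^4\mid X]\le R$, and $\operatorname{var}(Y(d)\mid X)\ge c_0$.

Let $\mathcal P$ be the set of all such laws. We observe $D_i$, $Y_i$, and the pairs $(T_{ij},W_{ij})$, where

$$W_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\dots,m,\quad m=m_n .$$

**Assumption 2.** The units, the times, and the errors are mutually independent. The vectors $(T_{i1},\dots,T_{im})$ are independent across $i$, with arbitrary and possibly degenerate laws. The errors are iid with $\mathbb Ee^{t\varepsilon}\le e^{\sigma^2t^2/2}$ for all real $t$, where $\sigma\ge0$ is fixed.

**Remark 1 (The nuisance class).** For suitable $R$, condition (3.1) covers logistic transforms of continuous polynomials on $L^2$. It also covers random coefficient logit models with any distribution of slope functions on an $L^2$-ball. If (3.1) holds for a semi-norm dominated by $\|\cdot\|$, it holds as stated, so that semi-norm need not be known. Discontinuous rules and functionals such as total variation are excluded.

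With $D_{id}=\mathbb I\{D_i=d\}$, the infeasible augmented score (Robins, Rotnitzky, and Zhao 1994) is $\psi_i=\psi_{i1}-\psi_{i0}$, where

$$\psi_{id}=\mu_d(X_i)+D_{id}\{Y_i-\mu_d(X_i)\}/p_d(X_i).$$

Its variance $V$ is the efficiency bound for fully observed curves. We call $\hat\theta$ *efficient* if $\sqrt n(\hat\theta-n^{-1}\sum_i\psi_i)\to0$ in probability uniformly over $\mathcal P$. We call it *$\sqrt n$-consistent* if $\sqrt n(\hat\theta-\theta)=O_p(1)$ uniformly over $\mathcal P$.

The estimator is defined under the following condition.

**Assumption 3.** $H>1/4$, and $m/m_*\to\infty$ in one of two designs:

(a) the $T_{ij}$ are iid uniform on $[0,1]$, and $m_*=n^{1/(8H)}$;

(b) $T_{ij}=j/m$, $\sigma=0$, and $m_*=n^{1/(4H)}$.

Set $\eta=\min\{H-1/4,\,1/6\}$ and

$$\rho=\min\{\log n,\ m/m_*\},\quad N=\rho\, n^{1/(4H)},\quad \lambda=n^{-1/2}\rho^{-1/4},\quad \gamma=\frac1{n\lambda}.$$

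**Step 1: Coarse location.** Let $e_1,e_2,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\Pi_J$ project onto the first $J$ of them. Fix a large power of two $J_0$, depending only on $(H,L,R,c_0,\sigma)$, and let $\mathcal J=\{J_0,2J_0,4J_0,\dots\}$. Put $\Delta_{J_0}=\Pi_{J_0}$, and $\Delta_J=\Pi_J-\Pi_{J/2}$ for the other $J\in\mathcal J$.

We suppress the unit index. For a set $G$ of measurements in design (a), define

$$\hat X_{J,G}=\frac1{|G|}\sum_{j\in G}W_j\sum_{l:\,\Delta_Je_l=e_l}e_l(T_j)\,e_l .$$

In design (b), put $\hat X_{J,G}=\Delta_J\tilde X$ for every $G$. Here $\tilde X$ is a piecewise polynomial interpolant of degree $\lceil H\rceil-1$, so that $\|\tilde X-X\|=O(m^{-H})$.

Take disjoint sets $G_0,G_1,G_2$ of $\lfloor m/3\rfloor$ measurements each, and a finite $J_0^{-H}$-net $\mathcal Z\subset\mathcal X$ of $\mathcal X$. Let $Z$ minimize $\|\hat X_{J_0,G_0}-\Pi_{J_0}z\|$ over $z\in\mathcal Z$.

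**Step 2: Two copies of the features.** For $J\in\mathcal J$ with $J\le\sqrt N$, let

$$\omega(J)=\min\{J,\ J_0\sqrt N/J\}^{\eta}.$$

A tuple $\nu=(J_1,\dots,J_k)\in\mathcal J^k$ is *retained* if

$$J_l\le\min\{J_1,\sqrt N\}\ \text{ for } l\ge2,\qquad J_1\prod_{l\ge2}\frac{J_l}{\omega(J_l)}\le N.\tag{3.2}$$

This forces $k\le\log_2N$. The weight of $\nu$ is $w_\nu=\prod_{l\ge2}\{J_l\,\omega(J_l)\}^{1/2}$.

For $s=1,2$ and each $k\le\log_2N$, take disjoint subsets $G_{sk1},\dots,G_{skk}$ of $G_s$, of size $\lfloor m/(3k)\rfloor$. Let $\hat\phi^{(s)}$ stack the indicators $\mathbb I\{Z=z\}$ and the Legendre coordinates of

$$\mathbb I\{Z=z\}\,w_\nu\bigotimes_{l=1}^k\big(\hat X_{J_l,G_{skl}}-\Delta_{J_l}z\big),\qquad z\in\mathcal Z,\ \nu\text{ retained}.$$

**Step 3: Nuisance estimation.** On a fold with units $t=1,\dots,q$, start from $\beta_0=0$ and compute

$$\beta_t=\beta_{t-1}+\gamma\,\hat\phi^{(1)}_t\big(S_t-D_{td}\,\hat\phi_t^{(2)\prime}\beta_{t-1}\big),\qquad \bar\beta=\frac1q\sum_{t=0}^{q-1}\beta_t.\tag{3.3}$$

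Use $S_t=D_{td}Y_t$ for the target $f=\mu_d$, and $S_t=1$ for the target $f=a_d:=1/p_d$. In both cases $\mathbb E[S\mid X]=p_d(X)f(X)$.

**Step 4: Cross-fitting.** Divide the units into three folds whose sizes differ by at most one. For the units in one fold, compute $\bar\beta_{\mu_d}$ on a second fold and $\bar\beta_{a_d}$ on the third. Put

$$\hat\mu_{id}=\hat\phi_i^{(1)\prime}\bar\beta_{\mu_d},\qquad \hat a_{id}=\hat\phi_i^{(2)\prime}\bar\beta_{a_d},\qquad \hat\psi_{id}=\hat\mu_{id}+D_{id}\hat a_{id}(Y_i-\hat\mu_{id}).$$

Let $\hat\theta$ and $\hat V$ be the sample mean and variance of $\hat\psi_i=\hat\psi_{i1}-\hat\psi_{i0}$ over all $n$ units.

## 4. Asymptotic Theory

Throughout, $n$ is sufficiently large, and $C$ denotes constants that depend only on $(H,L,R,c_0,\sigma)$.

### 4.1. Bounds for the Features and the Recursion

The first result describes the noisy features.

**Proposition 1.** Let Assumptions 1–3 hold. After a modification of the features on an event of uniformly vanishing probability, the units remain iid, and each has a latent variable $U$ with the following properties.

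(i) $U$ determines $X$, and the law of $(D,Y)$ given $U$ depends only on $X$. Given $U$, the variables $(D,Y)$, $\hat\phi^{(1)}$, and $\hat\phi^{(2)}$ are independent. The last two have the same conditional mean $\phi=\phi(U)$ and covariance $\Gamma=\Gamma(U)$.

(ii) $|\phi|^2\le C\sqrt N$ and $\|\Gamma\|_F\le C\rho^{-1/2}$.

(iii) For each $f\in\{\mu_0,\mu_1,a_0,a_1\}$, there is a vector $\beta_f$ with $|\beta_f|\le C$ and $|f(X)-\phi'\beta_f|\le CN^{-H}$.

The trace of $\Gamma$ may diverge, so the features need not be measured consistently. The next result shows that the recursion still has small bias. Write $\|\cdot\|_2$ for the $L^2$ norm under the law of $U$, and let $\Sigma=\mathbb E[p_d\phi\phi']$ and $A=\Sigma+\lambda I$.

**Proposition 2.** Let Assumptions 1–3 hold, and run (3.3) on one fold with the modified features and target $f$. Let $\bar b$ and $\bar M$ be the mean and covariance of $\bar\beta$. For a unit outside the fold, let $\mathcal E_f(U)=\mathbb E[(\hat\phi^{(s)\prime}\bar\beta-f(X))^2\mid U]$. Then

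$$\|\phi'\bar b-f\|_2^2\le C\lambda,\qquad \|A^{1/2}\bar MA^{1/2}\|_F\le C\lambda,\qquad \|\mathcal E_f\|_2\le C\rho^{-1/2}.$$

### 4.2. Asymptotic Property of the Estimator

**Theorem 1.** Under Assumptions 1–3, $\hat\theta$ is efficient. Moreover, uniformly over $\mathcal P$,

$$\hat V-V\xrightarrow{p}0,\qquad \sqrt n(\hat\theta-\theta)/\sqrt{\hat V}\xrightarrow{d}N(0,1).$$

The usual confidence interval is therefore valid, and is asymptotically as short as with fully observed curves. The procedure uses neither the law of $X$ nor the law of the errors.

### 4.3. Necessity of the Sampling Conditions

**Theorem 2.** Let Assumptions 1 and 2 hold with $\varepsilon_{ij}\sim N(0,\sigma^2)$. The estimator may use $\sigma$ and the design.

(i) Let $\sigma>0$. In any design, an efficient estimator exists only if $m/n^{1/(8H)}\to\infty$. A $\sqrt n$-consistent estimator exists only if $\liminf m/n^{1/(8H)}>0$.

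(ii) Let $\sigma\ge0$, and let all units share the same deterministic times. Then both statements in (i) hold with $n^{1/(4H)}$ in place of $n^{1/(8H)}$.

(iii) If $H\le1/4$, no estimator is $\sqrt n$-consistent, even when the curves are fully observed.

The two theorems together give the characterization.

**Corollary 1.** Let Assumptions 1 and 2 hold. With iid uniform times and Gaussian errors of positive variance, an efficient estimator exists if and only if $H>1/4$ and $m/n^{1/(8H)}\to\infty$. On the error-free equispaced grid, one exists if and only if $H>1/4$ and $m/n^{1/(4H)}\to\infty$.

The proof of Theorem 2(i) uses a linear propensity score and curves on one unknown line. For $H>1/4$, infinite dimensionality and analytic nonlinearity thus add nothing to the order of $m$ that this simple case already requires.

**Remark 2 (Scope).** The thresholds are worst-case statements over $\mathcal P$. The tuning uses $H$ and the model constants, the net $\mathcal Z$ may be large, and we make no claim about finite-sample performance. For a common grid with noise we prove only necessity. Schedules that react to the data, or that share randomness across units, are not covered.

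## Appendix: Proofs

### A.1. Proof of Proposition 1

Numbered constants do not depend on $J_0$. Put $\alpha_k=\sup_{\mathcal X}\|a_d^{(k)}\|/k!$. Leibniz's rule applied to $p_da_d=1$ gives $\alpha_k\le c_0^{-1}\sum_{j=1}^kR^{j+1}\alpha_{k-j}$, so $\alpha_k$ grows at most geometrically. After enlarging $R$, all four targets belong to $\mathcal A(R)$.

*The latent variable.* Jackson's theorem (DeVore and Lorentz 1993, chap. 7) gives $\sup_{\mathcal X}\|x-\Pi_Jx\|\le C_0J^{-H}$. Consider the event

$$\|\hat X_{J_0,G_0}-\Pi_{J_0}X\|\le J_0^{-H}.$$

On it, $\|\Pi_{J_0}(X-Z)\|\le3J_0^{-H}$.

In design (a), the event concerns a fixed number of conditionally sub-Gaussian averages, so it fails with probability at most $Ce^{-m/C}=o(1/n)$. When it fails, replace $Z$ by a point of $\mathcal Z$ nearest to $X$. This is the modification. Put $U=(X,Z)$ and $u=X-Z$.

In design (b), the event always holds. Put $U=X$ and $u=\Pi_m(\tilde X-Z)$, and note that $N\le m$.

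In both designs, with $u_J=\Delta_Ju$,

$$\|u_J\|\le C_1J^{-H},\qquad \|X-Z\|\le C_1J_0^{-H},\qquad \|u-(X-Z)\|\le CN^{-H}.\tag{A.1}$$

Part (i) holds in design (a) because the measurement groups are disjoint. It holds in design (b) with $\Gamma=0$. The nonzero blocks of $\phi$ are $1$ and $w_\nu u_{J_1}\otimes\cdots\otimes u_{J_k}$.

*Choice of $J_0$.* Sums involving $\omega$ run over $J\in\mathcal J$ with $J\le\sqrt N$. For $a>0$, summing geometric series gives

$$\sum_J\omega(J)^{-a}\le\frac{2J_0^{-a\eta}}{1-2^{-a\eta}},\qquad \sum_J\omega(J)^{3/2}\big(J^{1/2-2H}+J^{-1}\big)\le\frac{2J_0^{-\eta/2}}{1-2^{-\eta/2}}.\tag{A.2}$$

The second bound uses $\omega(J)\le J^\eta$ and $2H-1/2\ge2\eta$. These sums and $\sum_{\mathcal J}J^{-H}$ tend to zero as $J_0\to\infty$, uniformly in $N$. We fix $J_0$ so large that every geometric ratio below is at most $1/2$, and that $\|X-Z\|$ and $\sum_J\|u_J\|$ are at most $1/(2R)$.

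*Size of the features.* By (3.2), $w_\nu^2\le\sqrt N\prod_{l\ge2}J_l^{1/2}\omega(J_l)^{3/2}$. Hence

$$|\phi|^2\le1+C\sqrt N\sum_{k\ge1}\Big(C_1^2\sum_J\omega(J)^{3/2}J^{1/2-2H}\Big)^{k-1}\le C\sqrt N .$$

*Approximation.* Let $f_{z,k}=f^{(k)}(z)/k!$. The series $P_z(h)=\sum_kf_{z,k}[h,\dots,h]$ converges on $\|h\|\le1/(2R)$ and is $4R^2$-Lipschitz there. Since $\mathcal X$ is convex, Taylor's theorem gives $f(X)=P_Z(X-Z)$. So $|f(X)-P_Z(u)|\le CN^{-H}$ by (A.1).

By symmetry of $f_{z,k}$,

$$P_z(u)=f(z)+\sum_{k\ge1}\ \sum_{\nu:\,J_1=\max_lJ_l}c_\nu\, f_{z,k}[u_{J_1},\dots,u_{J_k}],$$

where $c_\nu=k/\#\{l:J_l=J_1\}\le k$. Define $\beta_f$ so that $\phi'\beta_f$ is this sum at $z=Z$, restricted to retained tuples. Its $(z,\nu)$ block lists the values of $c_\nu f_{z,k}/w_\nu$ on basis vectors.

When the last $k-1$ arguments are fixed basis vectors, Bessel's inequality bounds the sum of squares of $f_{z,k}$ over the first argument by $R^{2k+2}$. Since $\Delta_J$ has rank at most $J$,

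$$|\beta_f|^2\le|\mathcal Z|\Big\{R^2+R^4\sum_{k\ge1}k^2\Big(R^2\sum_J\omega(J)^{-1}\Big)^{k-1}\Big\}\le C .$$

Omitted tuples are of two kinds. In the first, $J_l>\sqrt N$ for some $l\ge2$, and so $J_1>\sqrt N$ as well. In the second, $J_l\le\sqrt N$ for all $l\ge2$, but $J_1>N\prod_{l\ge2}\{\omega(J_l)/J_l\}$. For every $y>0$ we have $\sum_{J>y}J^{-H}\le y^{-H}/(1-2^{-H})$. The two kinds therefore contribute at most

$$CN^{-H}\sum_{k\ge2}k^2\Big(RC_1\sum_{\mathcal J}J^{-H}\Big)^{k-2}+CN^{-H}\sum_{k\ge1}k\Big(RC_1\sum_J\omega(J)^{-H}\Big)^{k-1}\le CN^{-H}.$$

This proves (iii).

*Noise in design (a).* Given $X$, the covariance of $\hat X_{J,G}$ is at most $(L^2+\sigma^2)|G|^{-1}I$, on a space of dimension at most $J$. The factors of a block are conditionally independent. Thus the block's covariance is

$$\Gamma_\nu=w_\nu^2\Big\{\bigotimes_l(u_{J_l}u_{J_l}'+\Omega_l)-\bigotimes_lu_{J_l}u_{J_l}'\Big\},$$

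where $\|u_{J_l}\|^2\le x_l:=C_2J_l^{-2H}$ and $\|\Omega_l\|_F\le y_l:=C_2k\sqrt{J_l}/m$. The ratio $y_l/(x_l+y_l)$ is largest at $l=1$. Expanding the product therefore gives

$$\|\Gamma_\nu\|_F\le w_\nu^2\sum_ly_l\prod_{j\ne l}(x_j+y_j)\le k\,w_\nu^2\,y_1\prod_{l\ge2}(x_l+y_l).$$

Write $\Gamma=KK'$, with row blocks $K_\nu$. Then $\|\Gamma\|_F=\|\sum_\nu K_\nu'K_\nu\|_F\le\sum_\nu\|\Gamma_\nu\|_F$. Summing over $J_1$ subject to (3.2), we obtain

$$\|\Gamma\|_F\le C\frac{\sqrt N}{m}\sum_kk^2\sum_{J_2,\dots,J_k}\ \prod_{l\ge2}C_2\,\omega(J_l)^{3/2}\Big(J_l^{1/2-2H}+\frac{kJ_l}{m}\Big),$$

where the inner sum runs over the last $k-1$ entries of retained tuples.

We have $\sqrt N/m\le\rho^{-1/2}$ and $k\le\log_2N$. Hence $kJ/m\le1/J$ whenever $J\le N^{1/8}$. At most nine entries exceed $N^{1/8}$, because $\prod_{l\ge2}J_l^{5/6}\le N$. So the inner sum is at most $k^9\chi^{k-1}$, where

$$\chi=C_2\sum_J\omega(J)^{3/2}\big(J^{1/2-2H}+J^{-1}+J/m\big).$$

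The bound $\omega(J)\le(J_0\sqrt N/J)^\eta$ gives $\sum_J\omega(J)^{3/2}J/m\le C\sqrt N/m\to0$. Together with (A.2), this makes $\chi\le1/2$. Therefore $\|\Gamma\|_F\le C\sqrt N/m\le C\rho^{-1/2}$. ∎

### A.2. Proof of Proposition 2

Put $\kappa=n\rho^{-1/2}$, so that

$$\kappa\lambda^2=\rho^{-1},\qquad \gamma\kappa\lambda=\rho^{-1/2},\qquad \sqrt\kappa/n=\lambda .$$

Since $H>1/4$ and $\rho\le\log n$, Proposition 1 implies

$$|\phi|^2\le\kappa\lambda,\qquad \|\Gamma\|_F^2\le C\kappa\lambda^2,\qquad |f-\phi'\beta_f|^2\le C\lambda.\tag{A.3}$$

In particular, $B=I-\gamma\Sigma$ satisfies $0\preceq B\preceq I$. For $t\le n$, let $F_t=\gamma\sum_{j=0}^{t-1}B^j$. On an eigenvector of $\Sigma$ with eigenvalue $s$, the eigenvalue of $F_t$ is at most

$$\min\{1/s,\,1/\lambda\}\le2/(s+\lambda).\tag{A.4}$$

*The mean.* Let $b_t=\mathbb E\beta_t$ and $g=\mathbb E[p_d(f-\phi'\beta_f)\phi]$. Conditional independence of the two copies gives the exact recursion

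$$b_t-\beta_f=B(b_{t-1}-\beta_f)+\gamma g .$$

By Cauchy–Schwarz, $|g'h|\le C\sqrt\lambda\,|\Sigma^{1/2}h|$ for all $h$. Hence $g=\Sigma^{1/2}\xi$ with $|\xi|\le C\sqrt\lambda$, and

$$b_t-\beta_f=-B^t\beta_f+F_t\Sigma^{1/2}\xi .$$

By (A.4), $|b_t|\le C$. Using also $\sum_t\Sigma B^{2t}\preceq I/\gamma$ and $\mathbb E\phi\phi'\preceq\Sigma/c_0$, we get

$$\frac1q\sum_{t<q}\mathbb E(\phi'b_t-f)^2\le C\lambda,\qquad \frac1q\sum_{t<q}\mathbb E(\phi'b_t-f)^4\le C\rho^{-1}.\tag{A.5}$$

The second bound follows from the first because $(\phi'b_t-f)^2\le C\kappa\lambda$. By Jensen's inequality, both bounds hold for $\bar b$. This proves the first claim.

*Two matrix inequalities.* Let $Q(U)=\phi\phi'+\Gamma$. For any square matrix $M$,

$$\{\operatorname{tr}(QM)\}^2\le2|\phi|^2|M'\phi|^2+2\|\Gamma\|_F^2\|M\|_F^2 .$$

By (A.3) and $A\succeq\lambda I$, it follows that

$$\|\operatorname{tr}(QM)\|_2\le C\sqrt{\kappa\lambda}\,\|A^{1/2}M\|_F\le C\sqrt\kappa\,\|A^{1/2}MA^{1/2}\|_F.\tag{A.6}$$

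By duality, for any square integrable $v(U)$,

$$\|A^{-1/2}\mathbb E[vQ]\|_F\le C\sqrt{\kappa\lambda}\,\|v\|_2,\qquad \|A^{-1/2}\mathbb E[vQ]A^{-1/2}\|_F\le C\sqrt\kappa\,\|v\|_2.\tag{A.7}$$

*Stability.* Write $\beta_t-b_t=B(\beta_{t-1}-b_{t-1})+\gamma\zeta_t$, where $\zeta_t$ is the update direction in (3.3) minus its mean given the past. Let $M_t$ be the covariance of $\beta_t$, and define

$$h_t(U)=1+b_t'Qb_t,\qquad v_t(U)=h_t(U)+\operatorname{tr}(QM_t).$$

Conditional independence gives

$$\mathbb E\zeta_t\zeta_t'\preceq C\,\mathbb E[v_{t-1}Q].\tag{A.8}$$

The $\zeta_t$ are martingale differences, so

$$v_t\le h_t+C\sum_{j=0}^{t-1}\mathcal T_jv_{t-1-j},\qquad \mathcal T_jv:=\gamma^2\operatorname{tr}\big(QB^j\,\mathbb E[vQ]\,B^j\big).$$

Each $\mathcal T_j$ is an integral operator with nonnegative kernel $\gamma^2\operatorname{tr}\{Q(U)B^jQ(\tilde U)B^j\}$. Let $\bar v$ and $\bar h$ be the pointwise root mean squares of $v_t$ and $h_t$ over $0\le t<q$. Minkowski's integral inequality gives

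$$\bar v\le\bar h+C\,\mathcal T\bar v,\qquad \mathcal T=\sum_{j<q}\mathcal T_j .$$

Now $\mathcal Tv=\operatorname{tr}(QM)$ with $M=\gamma^2\sum_{j<q}B^j\mathbb E[vQ]B^j$. Work in an eigenbasis of $\Sigma$, with eigenvalues $s_k$. By (A.4), the entry $M_{kl}$ equals $(\mathbb E[vQ])_{kl}$ times a number in $[0,2\gamma/(s_k+\lambda)]$. Thus

$$\|A^{1/2}M\|_F\le2\gamma\|A^{-1/2}\mathbb E[vQ]\|_F .$$

By (A.6) and (A.7), the norm of $\mathcal T$ on $L^2$ is at most $C\gamma\kappa\lambda=C\rho^{-1/2}\to0$. For each $n$ the function $\bar v$ is bounded, so the last term can be absorbed. Using (A.3) and (A.5), we conclude that $\|\bar v\|_2\le2\|\bar h\|_2\le C$.

*The average.* We have $\bar\beta-\bar b=q^{-1}\sum_{t=1}^{q-1}F_{q-t}\zeta_t$. Each $F_t$ commutes with $A$, and $AF_t\preceq2I$. The Frobenius norm is monotone on positive semidefinite matrices, so (A.7) and (A.8) give

$$\|A^{1/2}\bar MA^{1/2}\|_F\le\frac{C\sqrt\kappa}{q^2}\sum_{t<q}\|v_t\|_2\le\frac{C\sqrt\kappa}{q}\|\bar v\|_2\le C\lambda .$$

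Finally, $\mathcal E_f=(\phi'\bar b-f)^2+\bar b'\Gamma\bar b+\operatorname{tr}(Q\bar M)$. By (A.5), (A.3), and (A.6), each term has $L^2$ norm at most $C\rho^{-1/2}$. ∎

### A.3. Proof of Theorem 1

It suffices to work with the modified features. Fix $d$ and an evaluation fold. Put $\delta_\mu=\hat\mu_{id}-\mu_d(X_i)$ and $\delta_a=\hat a_{id}-a_d(X_i)$. Then

$$\hat\psi_{id}-\psi_{id}=(1-D_{id}a_d)\delta_\mu+D_{id}(Y_i-\mu_d)\delta_a-D_{id}\delta_a\delta_\mu .$$

Given $U_i$, the variables $(D_i,Y_i)$, $\delta_\mu$, and $\delta_a$ are independent. Proposition 2 yields

$$\mathbb E(\hat\psi_{id}-\psi_{id})^2\le C\,\mathbb E[\mathcal E_{\mu_d}+\mathcal E_{a_d}+\mathcal E_{\mu_d}\mathcal E_{a_d}]\le C\rho^{-1/2}.\tag{A.9}$$

Given the two training folds, these differences are iid with mean

$$\Xi=-\mathbb E_U\big[p_d\,(\phi'\bar\beta_{a_d}-a_d)(\phi'\bar\beta_{\mu_d}-\mu_d)\big].$$

Split each $\bar\beta$ into its mean and its centered part. This produces three kinds of terms.

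The product of the two biases is at most $C\lambda$ in absolute value. Each mixed term has the form $\xi'\Sigma^{1/2}(\bar\beta-\bar b)$ with $|\xi|^2\le C\lambda$, so its second moment is at most $C\lambda^2$. The two centered parts are independent, so their product term has second moment

$$\operatorname{tr}(\Sigma\bar M_{a_d}\Sigma\bar M_{\mu_d})\le\|A^{1/2}\bar M_{a_d}A^{1/2}\|_F\,\|A^{1/2}\bar M_{\mu_d}A^{1/2}\|_F\le C\lambda^2 .$$

Thus $n\mathbb E\Xi^2\le Cn\lambda^2=C\rho^{-1/2}$. Combining this with (A.9), and summing over $d$ and the folds,

$$n\,\mathbb E\Big(\hat\theta-\frac1n\sum_i\psi_i\Big)^2\le C\rho^{-1/2}\to0 .$$

The $\psi_i$ have uniformly bounded fourth moments, and $V\ge c_0$. By (A.9), the sample standard deviations of $\hat\psi_i$ and $\psi_i$ differ by $o_p(1)$ uniformly. Chebyshev's inequality and the Berry–Esseen theorem give the remaining claims. ∎

### A.4. Proof of Theorem 2

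*A family of laws.* Call $f$ *admissible* if it is a real polynomial in finitely many inner products and $|f|\le1/4$ on the complex $L^2$-ball of radius $L+e$. Given such an $f$, let $D$ and $Y(0),Y(1)\in\{-1,1\}$ be independent given $X$, with

$$p_1=(1+f)/2,\qquad \mu_1=f/(1+f),\qquad \mu_0=0 .$$

These functions and $p_0$ are bounded by one on the complex ball. Cauchy's estimate on a polydisc with radii $e/k$ bounds their $k$th derivatives on $\mathcal X$ by $(k/e)^k\le k!$. So the law belongs to $\mathcal P$ for any distribution of $X$ on $\mathcal X$.

The conditional probability of $(D,Y)$ is $\{1+f(X)\Lambda\}/4$, where $\Lambda=D(1+Y)-(1-D)$. When $f=0$, we have $\theta=0$, $\mathbb E\Lambda=0$, and $\mathbb E\Lambda^2=3/2$. When $f(X)$ is uniform on $\{-\delta,\delta\}$, we have $\theta=-\delta^2/(1-\delta^2)$.

Fix $\tau>0$ and set $\delta^2=\tau/\sqrt n$. Let $\mathbb Q_0$ and $\mathbb Q_1$ be mixtures of data distributions of these two types, and let $\mathrm{TV}$ be their total variation distance. We use two facts.

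- An efficient estimator makes $\sqrt n\hat\theta$ converge to $N(0,4)$ under $\mathbb Q_0$ and to $N(-\tau,4)$ under $\mathbb Q_1$. This forces $\liminf\mathrm{TV}\ge\tau/10$ for $\tau\le1$.
- A $\sqrt n$-consistent estimator forces $\liminf\mathrm{TV}\ge1/2$ for all large $\tau$.

*Construction for (i) and (ii).* Let $J=\lfloor c\,\delta^{-1/H}\rfloor$, and divide $[0,1]$ into $2J$ equal cells. Let $n_{il}$ count the measurements of unit $i$ in cell $l$. Call *active* the $J$ cells with the smallest values of $\sum_i\mathbb En_{il}$. Each active cell satisfies

$$\sum_i\mathbb En_{il}\le nm/J.\tag{A.10}$$

Fix a nonzero smooth function $\varphi$ with values in $[0,1]$ and support in $(0,1)$. For a vector $v$ of signs, put

$$x_v(t)=\alpha\sum_{l\text{ active}}v_l\,\varphi(2Jt-l+1),$$

where $\alpha$ is the constant multiple of $\delta$ that makes $\|x_v\|=4(L+e)\delta$. For a small enough constant $c$, we have $\pm x_v\in\mathcal X$.

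Draw $v$ uniformly, once for the whole sample, and let $X_i=s_ix_v$ with iid uniform signs $s_i$. Under $\mathbb Q_0$ take $f=0$. Under $\mathbb Q_1$ take the admissible function $f(x)=\delta\langle x,x_v\rangle/\|x_v\|^2$, so that $f(X_i)=\delta s_i$.

*Proof of (ii).* If $m\le J$, the active cells contain no grid point. The measurements are then pure noise, and $(D_i,Y_i)$ is uniform under both mixtures. Hence $\mathbb Q_0=\mathbb Q_1$.

Now $J\sim c\,\tau^{-1/(2H)}n^{1/(4H)}$. If $m/n^{1/(4H)}$ is bounded along a subsequence, then $m\le J$ eventually along it for small $\tau$. This excludes efficiency. If the ratio tends to zero along a subsequence, the same holds for every $\tau$. This excludes $\sqrt n$-consistency.

*Proof of (i).* Condition on the times. Measurements outside the active cells are pure noise. A measurement of unit $i$ in an active cell $l$ equals $a\,s_iv_l+\varepsilon$, where $a\in[0,\alpha]$ is known.

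We first compare this with a measurement that reveals $s_iv_l$ exactly with probability $r=2\alpha^2/\sigma^2$, and otherwise reveals nothing. Let $g_\pm$ be the $N(\pm a,\sigma^2)$ densities, and let $g_y=yg_++(1-y)g_-$. Then

$$\frac{\partial^2}{\partial y^2}\mathrm{KL}(g_y\,\|\,g_{y'})=\int\frac{(g_+-g_-)^2}{g_y}\le\frac{2\int(\sqrt{g_+}-\sqrt{g_-})^2}{y(1-y)}\le\frac r{y(1-y)}.$$

Integrating twice from $y'$ shows that $\mathrm{KL}(g_y\|g_{y'})$ is at most $r$ times the divergence between the Bernoulli laws with parameters $y$ and $y'$. This is trivially true when $y'\in\{0,1\}$. The upper bound is exactly the divergence for the revealing measurement.

Apply this conditionally on all other observations. By the chain rule, replacing one Gaussian measurement by a revealing one cannot decrease $\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)$. We replace all of them in turn.

Join unit $i$ to cell $l$ whenever $s_iv_l$ is revealed. The graph and the revealed products have the same law under both hypotheses. Given them, the signs in each connected component are known up to one uniform sign, independently across components.

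For a component with $k$ units, the likelihood ratio of their pairs $(D_i,Y_i)$ is

$$\tfrac12\prod_i(1+\delta s_i\Lambda_i)+\tfrac12\prod_i(1-\delta s_i\Lambda_i).$$

Its second moment under the null is

$$\sum_{j\ge0}\binom k{2j}\Big(\frac{3\delta^2}2\Big)^{2j}\le\exp\Big\{\frac94\delta^4\binom k2\Big\}.$$

The divergence is at most the logarithm of this second moment. Therefore

$$\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\le\tfrac94\delta^4\,\mathbb E\,\#\{\text{connected pairs of distinct units}\}.$$

Every connected pair is joined by a self-avoiding path $i_0,l_1,i_1,\dots,l_k,i_k$. Since the times are independent across units, the expected number of such paths is at most

$$r^{2k}\sum\mathbb E[n_{i_0l_1}]\Big(\prod_{j=1}^{k-1}\mathbb E[n_{i_jl_j}n_{i_jl_{j+1}}]\Big)\mathbb E[n_{i_kl_k}]\le n\,b^k,\qquad b:=\frac{r^2nm^2}{J}.$$

Here we summed from the end of the path, using (A.10) and $\sum_ln_{il}\le m$. Note that

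$$b\le C\tau^{2+1/(2H)}\big(m/n^{1/(8H)}\big)^2 .$$

If $b\le1/2$, then $\mathrm{KL}\le C\tau^2b$, and Pinsker's inequality gives $\mathrm{TV}\le C\tau\sqrt b$.

If $m/n^{1/(8H)}$ is bounded along a subsequence, this is eventually below $\tau/20$ along it for small $\tau$. That excludes efficiency. If the ratio tends to zero along a subsequence, then $\mathrm{TV}\to0$ along it for every $\tau$. That excludes $\sqrt n$-consistency.

*Proof of (iii).* Let $k$ be the smallest integer with $K:=2^{k(k+1)/2}\ge n\log n$. Then $K\le2^kn\log n$ and $\log n\le k^2$. Let $\varphi_j(t)=\sqrt2\cos(\pi jt)$, and take

$$X=c\sum_{l=1}^k2^{-l/4}s_l\,\varphi_{j_l}.$$

Here $s_l$ is a uniform sign, $j_l$ is uniform on $\{2^l,\dots,2^{l+1}-1\}$, and all are independent. Since $\sum_l2^{-l/4}\min\{1,2^lh\}\le Ch^{1/4}$, we have $X\in\mathcal X$ for a small constant $c$ and all $H\le1/4$.

Let $\zeta$ be an array of $K$ iid uniform signs, indexed by $(j_1,\dots,j_k)$, and put

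$$f_\zeta(x)=\delta\,c^{-k}K^{1/4}\sum_{j_1,\dots,j_k}\zeta_{j_1\dots j_k}\prod_{l=1}^k\langle x,\varphi_{j_l}\rangle .$$

For every $\zeta$, the variable $f_\zeta(X)$ is uniform on $\{-\delta,\delta\}$.

We bound the multilinear form by the Kahane–Salem–Zygmund argument (Kahane 1985). At fixed complex unit vectors, Hoeffding's inequality shows that its modulus exceeds $2^k$ with probability at most $4\exp(-4^{k-1})$. A product of $1/(2k)$-nets of the $k$ unit spheres has at most $(1+4k)^{2^{k+2}}$ points, and the norm of the form is at most twice its maximum over them. So the norm is at most $2^{k+1}$ with probability tending to one.

The $k$ frequency bands are orthogonal. By the arithmetic–geometric mean inequality, on that event,

$$\sup_{\|x\|\le L+e}|f_\zeta(x)|\le\delta\,c^{-k}K^{1/4}\,2^{k+1}\Big(\frac{L+e}{\sqrt k}\Big)^k\le\sqrt\tau\,\Big(\frac C{\sqrt k}\Big)^k\to0 .$$

Thus $f_\zeta$ is admissible with probability tending to one.

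Let $\mathbb Q_0$ be the full-data law with $f=0$, and let $\mathbb Q_1$ be the mixture over all $\zeta$. The latter is well defined because $|f_\zeta(X)|=\delta$. With $\tilde\zeta$ an independent copy of $\zeta$,

$$\int\Big(\frac{d\mathbb Q_1}{d\mathbb Q_0}\Big)^2d\mathbb Q_0=\mathbb E\Big(1+\frac{3\delta^2}{2K}\langle\zeta,\tilde\zeta\rangle\Big)^n\le\exp\Big(\frac{9n^2\delta^4}{8K}\Big)\le\exp\Big(\frac{9\tau^2}{8\log n}\Big)\to1 .$$

Conditioning the prior on admissibility changes $\mathbb Q_1$ by $o(1)$ in total variation. Hence $\mathrm{TV}\to0$ for every $\tau$, which excludes $\sqrt n$-consistency. ∎
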